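# "Is one good nuisance model enough?" Sharp Limits for Testing Subgroup Decay under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed model gets worse, one wants to know whether a change in the population has harmed some subgroup. The SHIFT framework of Singh et al. (2025) tests this by debiased machine learning. Its validity rests on the product $\delta_Z\delta_\pi$ of the errors of a loss model and a density ratio model. For a single subgroup, this product is known to be unavoidable.

We show that it can be avoided for the hypothesis about *all* subgroups. Let $\tau$ be the tolerance and $\delta=\min(\delta_Z,\delta_\pi)$, and suppose the detected subgroup exceeds the minimum prevalence by a fixed factor. The allowance that a valid test must make for sampling and nuisance error is then of exact order
$$n^{-1/2}+\min\{\delta_Z\delta_\pi,\ \delta^2/\tau\}.$$
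So for fixed $\tau>0$, one nuisance model accurate to $n^{-1/4}$ is enough, and the other may be arbitrary. For drift of either sign, the terms $(\delta^2\tau)^{1/3}$ and $\sqrt\tau$ join the minimum, and this is also sharp. Naming a harmed subgroup still costs the full product. Finally, we show that heterogeneity of performance drift can be certified with no target labels, no overlap and no assumption on the outcome shift.

## 1. Introduction

Performance decay is often concentrated in subgroups, and the right repair depends on its cause. Singh et al. (2025) formalize one cause, covariate shift, through a maximum conditional-mean discrepancy. Their null hypothesis says that no subgroup of prevalence at least $\epsilon$ loses more than $\tau$ because of the change in the feature distribution. Their procedure, SHIFT, learns one subgroup and tests it with a doubly robust estimator. Its guarantee needs two consistent nuisance models whose error product is $o_p(n^{-1/2})$. They note that this becomes demanding in high dimension.

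For instance, suppose a model that reads clinical notes moves to a new hospital. Years of labeled data may show accurately where it errs at the old site. The density ratio between the two hospitals' notes may be hopeless to learn. Existing lower bounds then say that a small covariate effect in a given subgroup cannot be verified. One would expect the same of a maximum over subgroups.

This expectation is wrong. Unmodeled variation can cancel the apparent decay in one subgroup. But a slightly smaller subgroup can then select on that variation, and the null hypothesis constrains that subgroup too. The only variation that escapes lies along a hyperbola, on which each nuisance function determines the other. Such selection is the collider effect, which Singh et al. treat as a defect. It turns out to remove bias.

Our contributions are:

- Matching upper and lower bounds on the nuisance accuracy needed to test the covariate shift hypothesis, for one-sided and two-sided drift (Theorem 1). Both improve on double robustness.
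- A separation between showing that a harmed subgroup exists and naming one (Theorem 1), and the exact role of the prevalence threshold (Theorem 2).
- A lower bound on the spread of subgroup drift that holds whatever the target labels are, with a finite-sample certificate (Theorem 3).

## 2. Related Work

**Decomposing performance changes.** Cai et al. (2023), Feng et al. (2024) and Singh et al. (2025) attribute performance changes to covariate and outcome shifts, with inference that relies on accurate nuisance estimates. Elia et al. (2026) apply SHIFT in clinical deployments.

**Limits of black-box inference.** Adjusting for continuous covariates requires assumptions (Robins & Ritov, 1997; Shah & Peters, 2020). Given only $L^2$ bounds on the nuisance errors, the rate $n^{-1/2}+\delta_Z\delta_\pi$ is optimal for a fixed doubly robust functional (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). Our lower bounds use the standard device from this literature, a random perturbation on fine cells. Parts (a) and (b) of Theorem 1 are close to these results and serve as benchmarks.

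**Inference from one accurate model.** The closest work is by Benkeser et al. (2017), Bonvini et al. (2024) and van der Laan et al. (2024). They obtain root-$n$ inference when either nuisance converges faster than $n^{-1/4}$. They need extra smoothness or partial orthogonality conditions, as the lower bounds above require. We need neither, because the null hypothesis supplies the missing regularity. Our statistic stratifies on two scores, which is an established technique (Leacy & Stuart, 2014).

**Conditional means on all events.** Theorem 3 builds on the decomposition of Kitagawa (1955) and the coefficient of colligation of Yule (1912). It is a quantitative relative of the uniqueness theory for quotients of measures (Bolker, 1966), whose change of measure gives its converse. Nguyen et al. (2019) compute collider bias for binary variables. Average target accuracy is not identifiable without labels or assumptions (Garg et al., 2022).

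## 3. Testing Framework

The source and target features have nonatomic laws $P_0$ and $P_1$ on a Euclidean space. The loss $\ell$ lies in $[0,1]$. Its conditional mean is $Z(x)$ in the source and $Z_1(x)$ in the target. Write $\pi=dP_1/dP_0$ when this exists. We observe $n$ independent points from each domain.

A subgroup is a measurable function $h$ with values in $[0,1]$, and sets are identified with their indicators. Let $\mathcal A_\epsilon=\{h:E_0h\ge\epsilon,\ E_1h\ge\epsilon\}$. Define the covariate drift and the total drift by
$$C(h)=\frac{E_1[Zh]}{E_1h}-\frac{E_0[Zh]}{E_0h},\qquad T(h)=\frac{E_1[Z_1h]}{E_1h}-\frac{E_0[Zh]}{E_0h}.$$

Allowing fractional $h$ changes nothing. For finitely many finite nonatomic measures $\nu_i$, there is a set $B$ with $\nu_i(B)=\int h\,d\nu_i$ for all $i$ (Dvoretzky et al., 1951).

### 3.1 Aggregate tests: *Is anyone affected?*

> **Hypothesis $H^{X}$ (covariate shift).** $C(h)\le\tau$ for all $h\in\mathcal A_\epsilon$.
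>
> **Hypothesis $H^{Y|X}$ (outcome shift).** $T(h)-C(h)\le\tau$ for all $h\in\mathcal A_\epsilon$.
>
> **Hypothesis $H^{\pm}$ (two-sided covariate shift).** $|C(h)|\le\tau$ for all $h\in\mathcal A_\epsilon$.

The first two are the aggregate hypotheses of SHIFT. A test *errs* if it rejects a true hypothesis.

### 3.2 Naming a subgroup: *Who?*

A naming procedure either abstains or returns a subgroup $\hat h$, which may depend on all the data. It *errs* if $\hat h\notin\mathcal A_\epsilon$ or $C(\hat h)\le\tau$. SHIFT rejects $H^X$ by certifying its learned subgroup, so it is a naming procedure.

### 3.3 What the analyst knows

Independent training data supply a *pilot*: a candidate set $A$ and a partition of $A$ into at most $\sqrt n$ strata $G_j$. We condition on the pilot. A bar denotes the $P_0$-average within a stratum. The nuisance errors are
$$e_Z=\|(Z-\bar Z)1_A\|_{L^2(P_0)},\qquad e_\pi=\Gamma^{-1}\|(\pi-\bar\pi)1_A\|_{L^2(P_0)}.$$

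**Condition 1.** The model $\mathcal P$ consists of the distributions satisfying:

- (overlap) $\pi\le\Gamma$;
- (margin) $P_0(A)\ge(1+\eta)\epsilon$ and $P_1(A)\ge(1+\eta)\epsilon$;
- (accuracy) $e_Z\le\delta_Z$ and $e_\pi\le\delta_\pi$.

Put $\delta=\min(\delta_Z,\delta_\pi)$. An accuracy bound equal to $1$ is vacuous. The margin can be checked by a binomial test. In Elia et al. (2026), for example, $\epsilon=0.05$, and the reported covariate shift subgroups have prevalence at least $0.08$ and $0.21$ in both domains.

The *visible decay* is the part of $C(A)$ that the strata capture:
$$V=\sum_j\{P_1(G_j|A)-P_0(G_j|A)\}\,E_0[\ell\mid G_j].$$
Since $Z-\bar Z$ has mean zero in each stratum,
$$C(A)-V=\frac{R}{P_1(A)},\qquad R=E_0[1_A(Z-\bar Z)(\pi-\bar\pi)],\qquad |R|\le\Gamma e_Ze_\pi. \tag{1}$$
For $H^{Y|X}$, visible decay means $T(A)-V$.

The **critical allowance** $\rho^*$ of a task is the infimum of those $\rho>0$ such that, for every pilot, some procedure

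1. errs with probability at most $\alpha$ throughout $\mathcal P$, and
2. rejects, or names a subgroup, with probability at least $1-\alpha$ at every distribution in $\mathcal P$ with visible decay at least $\tau+\rho$.

Our lower bounds use only alternatives with $e_Z=e_\pi=0$, where the visible decay is the true decay of $A$. So the rates are unchanged if power is required only there.

## 4. Inference Procedure

**Step 1. Form the strata.** Fit a detector $A$ and models $\hat Z\in[0,1]$ and $\hat\pi\in[0,\Gamma]$ by any method. Cut the ranges of $\hat Z$ and $\hat\pi$ into $k_Z$ and $k_\pi$ equal bins, with $k_Zk_\pi\le\sqrt n$, and cross-classify $A$. Stratum means are best $L^2$ approximations, so
$$e_Z\le\|\hat Z-Z\|_{L^2(P_0)}+\frac1{2k_Z},\qquad e_\pi\le\frac{\|\hat\pi-\pi\|_{L^2(P_0)}}\Gamma+\frac1{2k_\pi}. \tag{2}$$

**Step 2. Test on held-out data.** Let $\hat z_j$ be the mean source loss in $G_j$. With empirical probabilities and the convention $0/0=0$, put
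$$\hat V=\sum_j\{\hat P_1(G_j|A)-\hat P_0(G_j|A)\}\,\hat z_j,\qquad t_n=\frac{4\Gamma}{\alpha\epsilon\sqrt n}.$$
Reject, or name $A$, when $\hat V>\tau+B+t_n$. For naming, $H^X$ and $H^\pm$, the value of $B$ is, respectively,
$$B_0=\frac{\Gamma\delta_Z\delta_\pi}{\epsilon},\qquad B_1=\min\Big\{B_0,\frac{50\Gamma^2\delta^2}{\epsilon^3\eta\tau}\Big\},\qquad B_2=\min\Big\{B_1,\frac{(72\Gamma^2\delta^2\tau)^{1/3}}{\epsilon},\frac{\sqrt{72\Gamma\tau}}{\epsilon}\Big\}.$$
A term with zero denominator is read as $\infty$. These three procedures use no target labels. For $H^{Y|X}$, use $B_0$ and the statistic $\hat T(A)-\hat V$, where $\hat T(A)$ is the difference of the sample mean losses in $A$.

## 5. Results

### 5.1 Sharp rates

**Theorem 1.** *Fix $\alpha,\epsilon\in(0,1/4]$, $\eta\in(0,1]$ and $\Gamma\ge9$. Uniformly over $n\ge4$, $\tau\in[0,1/16]$ and $\delta_Z,\delta_\pi\in(0,1]$, the critical allowances have the following orders.*

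| | Task | Order of $\rho^*$ |
|---|---|---|
| (a) | Name a harmed subgroup | $n^{-1/2}+\delta_Z\delta_\pi$ |
| (b) | Test for outcome shift | $n^{-1/2}+\delta_Z\delta_\pi$ |
| (c) | Test $H^X$ | $n^{-1/2}+\min\{\delta_Z\delta_\pi,\ \delta^2/\tau\}$ |
| (d) | Test $H^\pm$ | $n^{-1/2}+\min\{\delta_Z\delta_\pi,\ \delta^2/\tau,\ (\delta^2\tau)^{1/3},\ \sqrt\tau\}$ |

*The procedures of Section 4 attain these orders. The lower bounds hold even when target labels are observed. The constants depend only on $\alpha,\epsilon,\eta,\Gamma$.*

**Corollary 1 (one model is enough).** *Fix $\tau>0$, assume overlap and margin, and take $k_Z=k_\pi=\lfloor n^{1/4}\rfloor$. Suppose at least one of $\hat Z,\hat\pi$ has $L^2(P_0)$ error at most $n^{-1/4}$. It need not be known which. There are constants $K,K'$ such that rejecting when $\hat V>\tau+Kn^{-1/2}$ is a level $\alpha$ test of $H^X$. Its power is at least $1-\alpha$ whenever*
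$$C(A)\ge\tau+K'(n^{-1/2}+e_Ze_\pi).$$

Under the same knowledge, part (a) forces every naming procedure to allow order $n^{-1/4}$. This is so even at alternatives where both models happen to be exact. The *actual* error product still affects the power in Corollary 1, but validity needs no bound on it.

Every term in (d) is active somewhere. For $\delta_\pi=1$, the nuisance term is

- $\delta^2/\tau$ when $\delta\le\tau$,
- $(\delta^2\tau)^{1/3}$ when $\tau\le\delta\le\tau^{1/4}$,
- $\sqrt\tau$ when $\delta\ge\tau^{1/4}$.

At $\tau=0$, the two-sided test has allowance $n^{-1/2}$ with no accuracy assumption at all.

The next result shows how the product rate returns as the margin vanishes.

**Theorem 2.** *Fix $\alpha,\epsilon,\Gamma$ as above and $\tau\in(0,1/16]$. Uniformly over $n\ge4$, $\delta_Z,\delta_\pi\in(0,1]$ and $\eta\in[0,1]$, the critical allowance for $H^X$ has order*
$$n^{-1/2}+\min\{\delta_Z\delta_\pi,\ \delta^2/\eta\}.$$

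**Remark (detailed tests).** SHIFT's $X_s$-specific covariate hypothesis is $H^X$ with $P_0$ replaced by $p_1(x_s)p_0(x_{-s}|x_s)$. The upper bounds apply to it whenever labeled points can be drawn from that law and Condition 1 holds for it. Rejection sampling gives such points when $p_1(x_s)/p_0(x_s)$ is known and bounded.

### 5.2 Heterogeneous drift without labels or assumptions

We now drop Condition 1, including overlap. Let $\mu(h)=E_0[\ell h]/E_0h$ be the source risk of a subgroup, and let $r(h)=E_1h/E_0h$ be its change in prevalence. Write $\operatorname{osc}$ for supremum minus infimum over $\mathcal A_\epsilon$. Define
$$\psi(t)=\frac{\sqrt t-1}{\sqrt t+1}=\tanh\frac{\log t}{4},\qquad \mathrm{Gap}=\operatorname{osc}\mu,\qquad \mathrm{Shift}=\psi\Big(\frac{\sup_{\mathcal A_\epsilon}r}{\inf_{\mathcal A_\epsilon}r}\Big).$$

**Theorem 3.** *Let $0<\epsilon<1/2$. For every target conditional loss $Z_1$,*
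$$\operatorname{osc}T\ \ge\ \tfrac19\,\mathrm{Gap}\cdot\mathrm{Shift}\ \ge\ \tfrac29(1-2\epsilon)^2\,E_0|Z-E_0Z|\cdot\mathrm{TV}(P_0,P_1).$$
*In particular, this holds for $\operatorname{osc}C$.*

*Conversely, suppose $\pi$ exists and is positive. Let $\lambda$ be the midrange of $\mu$, and let $\omega$ be the harmonic mean of $\inf r$ and $\sup r$. If $\lambda+\omega(Z-\lambda)/\pi$ takes values in $[0,1]$, then this choice of $Z_1$ gives $|T|\le\mathrm{Gap}\cdot\mathrm{Shift}$ on $\mathcal A_\epsilon$.*

So drift is never uniform across subgroups, unless the features did not shift or the conditional source loss is constant. The bound involves only labeled source data and unlabeled target data.

**Corollary 2.** *There is a statistic $L_n$, computed without target labels, such that under every pair of distributions*
$$\Pr(\operatorname{osc}T\ge L_n\text{ and }\operatorname{osc}C\ge L_n)\ge1-\alpha\quad\text{for all }n,$$
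*and $L_n\ge\frac19\mathrm{Gap}\cdot\mathrm{Shift}-o_p(1)$.*

## 6. Conclusion

Showing that covariate shift harms some subgroup takes strictly less knowledge than showing that it harms a named one. For fixed $\tau>0$, the requirement is set by the better nuisance model. For two-sided drift at $\tau=0$, neither model needs to be accurate. Outcome shift has no such gain.

The argument needs the null hypothesis to range over all subgroups, as SHIFT's does. It does not cover restricted classes such as short rules. We have not treated the detailed outcome test, or the detailed covariate test with an unknown marginal ratio. The constants are not tuned for practice, and we report no experiments.

## Impact Statement

A rejection by these tests shows that an affected subgroup exists. That subgroup may differ from the candidate $A$ and may be hard to describe. A rejection alone therefore does not justify an intervention on $A$.

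# Appendix

Section A proves Theorem 3 and Corollary 2. Section B proves the upper bounds, where the central step is Lemma B.1. Section C proves the lower bounds.

We use one elementary fact throughout. If $w_0,w_1\in(0,1)$ have odds ratio $t=\frac{w_1(1-w_0)}{w_0(1-w_1)}$, then
$$w_1-w_0\text{ lies between }0\text{ and }\psi(t),\quad\text{and equals }\psi(t)\text{ when }w_0=\frac1{1+\sqrt t}. \tag{3}$$
Indeed, the derivative of the logit is convex and symmetric about $1/2$. So among intervals of a given length, the centered one has the smallest logit increment.

## A. Heterogeneity of drift

**Lemma A.1.** *For $h,h'\in\mathcal A_\epsilon$,*
$$\operatorname{osc}T\ge|\mu(h)-\mu(h')|\cdot|\psi(r(h)/r(h'))|.$$

*Proof.* For $t\in(0,1)$, the subgroup $h_t=th+(1-t)h'$ lies in $\mathcal A_\epsilon$. With $w_i=tE_ih/E_ih_t$ for $i=0,1$,
$$T(h_t)-\{w_1T(h)+(1-w_1)T(h')\}=(w_1-w_0)\{\mu(h)-\mu(h')\}.$$
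The left side is at most $\operatorname{osc}T$ in absolute value. The odds ratio of $w_1$ to $w_0$ is $r(h)/r(h')$, and $w_0$ ranges over $(0,1)$ as $t$ does. Apply (3). ∎

**Proof of Theorem 3.** Both $d_1=|\mu(h)-\mu(h')|$ and $d_2=|\psi(r(h)/r(h'))|$ are pseudometrics, because $\tanh$ is increasing and subadditive on $[0,\infty)$. Take any $h_1,\dots,h_4\in\mathcal A_\epsilon$ with $\Delta_1=d_1(h_1,h_2)>0$ and $\Delta_2=d_2(h_3,h_4)>0$. If there are none, the first inequality is trivial.

We claim that some pair among the four has $d_1\ge\Delta_1/3$ and $d_2\ge\Delta_2/3$. Suppose not, and join the pairs with $d_1<\Delta_1/3$. Every edge of the complementary graph then has $d_2<\Delta_2/3$. One of the two graphs is connected, and so has diameter at most three. The triangle inequality then contradicts the definition of $\Delta_1$ or $\Delta_2$.

Lemma A.1 now gives $\operatorname{osc}T\ge\Delta_1\Delta_2/9$. Taking suprema proves the first inequality.

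For the second, let $h=\epsilon+(1-2\epsilon)1_B$, so that $h$ and $1-h$ lie in $\mathcal A_\epsilon$. With $B=\{Z>E_0Z\}$,
$$\mathrm{Gap}\ge\mu(h)-\mu(1-h)=\frac{E_0[(Z-E_0Z)h]}{E_0h\,(1-E_0h)}\ge2(1-2\epsilon)E_0|Z-E_0Z|.$$
Next let $B$ attain $P_1(B)-P_0(B)=\mathrm{TV}(P_0,P_1)$. The odds ratio of $E_1h$ to $E_0h$ is $r(h)/r(1-h)$. So (3) gives $\mathrm{Shift}\ge E_1h-E_0h=(1-2\epsilon)\mathrm{TV}(P_0,P_1)$.

For the converse, the stated $Z_1$ gives $T(h)=(\mu(h)-\lambda)(\omega/r(h)-1)$. In absolute value, the first factor is at most $\mathrm{Gap}/2$. The second is at most
$$\frac{\sup r-\inf r}{\sup r+\inf r}=\tanh\Big(\frac12\log\frac{\sup r}{\inf r}\Big)\le2\,\mathrm{Shift}.\qquad∎$$

**Proof of Corollary 2.** Enumerate the $[0,1]$-valued rational step functions on dyadic boxes. They approximate every subgroup in $L^1(P_0+P_1)$, for any pair of laws. Take the first $n$ as candidates.

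By Hoeffding's inequality, intervals of half-width $\sqrt{\log(6n/\alpha)/(2n)}$ around the sample means cover all $3n$ values $E_0h$, $E_1h$, $E_0[\ell h]$ with probability at least $1-\alpha$. Keep the candidates whose two prevalence intervals lie above $\epsilon$. Compute $\frac19\mathrm{Gap}\cdot\mathrm{Shift}$ over the kept candidates, and let $L_n$ be its minimum as the means range over their intervals. Set $L_n=0$ if none is kept.

Coverage follows from Theorem 3. Any $h\in\mathcal A_\epsilon$ is the limit as $t\downarrow0$ of $(1-t)h+t$, whose prevalences strictly exceed $\epsilon$. So four fixed candidates with prevalences above $\epsilon$ attain Gap and Shift to any desired accuracy. Their intervals shrink to the true means in probability, which gives the last claim. ∎

## B. Upper bounds

Assume overlap and margin, and let $e=\min(e_Z,e_\pi)$.

**Lemma B.1.** *If $H^X$ holds with $\tau>0$, and $\eta\in(0,1]$, then*
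$$V\le\tau+\frac{50\,\Gamma^2e^2}{\epsilon^3\eta\tau}.$$

*Proof.* Here $E$ and $\|\cdot\|$ are the mean and the $L^2$ norm under $P_0(\cdot\,|A)$. Put
$$z=Z-EZ,\qquad w=\pi/E\pi,\qquad G=\Gamma/\epsilon.$$
Then $|z|\le1$, $0\le w\le G$, $Ez=0$ and $Ew=1$. Let $\theta=C(A)=E[z(w-1)]$, and let $S=\tau-\theta\ge0$ be the slack of $A$ in the null hypothesis. We have
$$V=\tau-S-Q,\qquad Q=E[(z-\bar z)(w-\bar w)].$$

Let $d=\min\{\|z-\bar z\|/3,\ \|w-\bar w\|/G\}$. The first entry is at most $e_Z/\sqrt\epsilon$ and the second is at most $e_\pi$. So $d\le e/\sqrt\epsilon$, and it suffices to prove
$$|Q|\le S+\frac{50G^2d^2}{\eta\tau}. \tag{4}$$

*Step 1: large slack.* By Cauchy–Schwarz, $|Q|\le3Gd$. If $S>\eta\tau/21$, then $3Gd\le S+9G^2d^2/(4S)$ gives (4). From now on, put $\kappa=\eta/3$ and $s=S/\kappa$, and assume $s\le\tau/7$.

*Step 2: the null forces $(z,w)$ to lie near a hyperbola.* Let $u$ be any function with $|u|\le1$ and $Eu=E[uw]=0$. Put
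$$h=1_A\,\frac{1+\kappa u}{1+\kappa}.$$
Since $(1-\kappa)/(1+\kappa)\ge1/(1+\eta)$, the margin gives $h\in\mathcal A_\epsilon$. The constraints on $u$ remove it from both denominators of $C(h)$, so
$$\tau\ge C(h)=\theta+\kappa E[uz(w-1)].$$
Thus $E[uz(w-1)]\le s$ for every such $u$.

By the Hahn–Banach theorem, the supremum of the left side over $u$ is the $L^1$ distance from $z(w-1)$ to the span of $1$ and $w$. So there are constants $\lambda,c$ with
$$E|(z-\lambda)(w-1)-c|\le s.$$
The product has mean $\theta$. Hence $|c-\tau|\le s+S\le2s$, and
$$E|(z-\lambda)(w-1)-\tau|\le3s. \tag{5}$$

*Step 3: $|\lambda|\le2$.* Suppose $|\lambda|>1$. Then $z-\lambda$ has a constant sign and absolute value at least $|\lambda|-1$. So the product in (5) is negative on one of the sets $\{w>1\}$ and $\{w<1\}$. Each of them carries half of $E|w-1|$. Therefore
$$3s\ge\tfrac12(|\lambda|-1)E|w-1|\ge\tfrac12(|\lambda|-1)\theta.$$
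Since $s\le\tau/7$ and $\theta\ge\tau-s\ge6\tau/7$, we get $|\lambda|\le2$.

*Step 4: each nuisance nearly determines the other.* Put
$$a=\frac{z-\lambda}3,\qquad b=\frac{w-1}G,\qquad t=\frac{\tau}{3G}.$$
Then $|a|,|b|\le1$, and (5) gives $E|ab-t|/t\le3s/\tau$. Define $\phi(x)=t/x$ for $|x|\ge t$, and $\phi(x)=x/t$ otherwise. This function is bounded by $1$ and is $(1/t)$-Lipschitz. We claim that, pointwise,
$$(b-\phi(a))^2\le2|ab-t|/t.$$
If $|a|\ge t$, then $|b-\phi(a)|$ is at most both $2$ and $|ab-t|/t$. If $|a|<t$, put $y=a/t$ and use $(b-y)^2\le2(1-by)$. This proves the claim, and so
$$\|b-\phi(a)\|^2\le\frac{6s}\tau=\frac{18S}{\eta\tau}.$$

The residual $a-\bar a$ is orthogonal to every function of the stratum. Hence
$$\frac{|Q|}{3G}=\big|E[(a-\bar a)(b-\phi(\bar a))]\big|\le\|a-\bar a\|\sqrt{\frac{18S}{\eta\tau}}+\frac{\|a-\bar a\|^2}{t}.$$
This step is symmetric in $a$ and $b$, so $\|a-\bar a\|$ may be replaced by $d=\min(\|a-\bar a\|,\|b-\bar b\|)$. By the AM–GM inequality,
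$$|Q|\le3Gd\sqrt{\frac{18S}{\eta\tau}}+\frac{9G^2d^2}{\tau}\le S+\frac{81G^2d^2}{2\eta\tau}+\frac{9G^2d^2}{\tau}.$$
This gives (4). ∎

**Lemma B.2.** *If $H^\pm$ holds and $\epsilon\le1/4$, then $R^2\le72\Gamma\tau$ and $|R|^3\le72\Gamma^2e^2\tau$.*

*Proof.* Let $D_Z=E_0|Z-E_0Z|$ and $D_\pi=E_0|\pi-1|=2\,\mathrm{TV}(P_0,P_1)$. Since $\operatorname{osc}C\le2\tau$, Theorem 3 gives $D_ZD_\pi\le72\tau$. By orthogonality,
$$R=E_0[1_A(Z-\bar Z)(\pi-1)]=E_0[1_A(Z-E_0Z)(\pi-\bar\pi)].$$
The first form gives $|R|\le D_\pi$ and $R^2\le\Gamma e_Z^2D_\pi$. The second gives $|R|\le\Gamma D_Z$ and $R^2\le\Gamma^2e_\pi^2D_Z$. Multiplying one bound from each pair gives the claims. ∎

**Lemma B.3.** *$E|\hat V-V|\le4\Gamma/(\epsilon\sqrt n)$. The same bound holds for the error of $\hat T(A)-\hat V$.*

*Proof.* Let $p_j=P_0(G_j)$, $q_j=P_1(G_j)\le\Gamma p_j$ and $z_j=E_0[\ell|G_j]$. Let $N_j$ be the source count in $G_j$. Then
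$$\sum_j(\hat q_j\hat z_j-q_jz_j)=\sum_j(\hat q_j-q_j)\hat z_j+\sum_{N_j>0}q_j(\hat z_j-z_j)-\sum_{N_j=0}q_jz_j.$$

- Given the source sample, the first sum is centered with variance at most $1/(4n)$.
- Given the counts, the second sum is centered. Since $E[1\{N_j>0\}/N_j]\le2/(np_j)$, its variance is at most $\Gamma^2/n$.
- The third sum has mean at most $\Gamma\sum_jp_j(1-p_j)^n\le\Gamma/\sqrt n$, because there are at most $\sqrt n$ strata.

Each statistic is a difference of two ratios, and $\sum_j\hat q_j\hat z_j$ is one numerator. The other three entries are sample means, each with expected error at most $1/(2\sqrt n)$. For $0\le\hat x\le\hat y$ we have $|\hat x/\hat y-x/y|\le(|\hat x-x|+|\hat y-y|)/y$. The total expected error is therefore at most $(2\Gamma+2)/(\epsilon\sqrt n)$. ∎

**Proof of the upper bounds in Theorems 1 and 2, and of Corollary 1.** Suppose that rejecting, or naming $A$, would be an error. By (1) and Lemmas B.1 and B.2, the visible decay is then at most $\tau+B$. By Lemma B.3 and Markov's inequality, the statistic is within $t_n$ of the visible decay with probability at least $1-\alpha$. So each procedure is valid, and $\rho^*\le B+2t_n$.

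In Corollary 1, (2) gives $e\le2n^{-1/4}$. Validity follows from Lemmas B.1 and B.3, and power from (1) and Lemma B.3. ∎

## C. Lower bounds

### C.1 Two tools

Let $P_0$ be uniform on $[0,1]$. Let the strata and the complement of $A$ be intervals, and let the losses be Bernoulli. A *design* divides each interval, in given proportions, among finitely many *types*, which are values of $(Z,\pi,Z_1)$. The hypotheses, Condition 1 and the visible decay depend only on the design.

The *flattening* $\bar P$ replaces $Z$ and $\pi$ on each interval by their $P_0$-averages, and $Z_1$ by its $P_1$-average. It has the same visible decay as the design, and $e_Z=e_\pi=0$. It lies in $\mathcal P$ if the design does.

Unless stated otherwise, $A=[0,1]$ and $Z_1\equiv1/2$. We often give the density ratio up to normalization and call it $r$, so that $\pi=r/E_0r$.

**Lemma C.1.** *If a design lies in $\mathcal P$ and satisfies a hypothesis, then every level $\alpha$ test of that hypothesis has power at most $\alpha$ at $\bar P$.*

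*Proof.* Cut each interval into $N$ equal cells. View each cell as a circle, lay out the types as arcs in their proportions, and rotate by an independent uniform angle. This gives a random distribution $P_\xi$ with the given design. Its cell probabilities are those of $\bar P$.

With probability at least $1-2n^2/N$, the $2n$ observations fall in distinct cells. Given such cells, averaging over the rotations gives exactly the conditional law of the data under $\bar P$. So the mixture of data laws is within $2n^2/N$ in total variation of the data law under $\bar P$. Let $N\to\infty$. ∎

**Lemma C.2.** *In a design, $C(h)$ is a convex combination of the drifts of subgroups that contain at most two types. The total weight of the terms containing a given type is at least that type's source share in $h$. For two types $(z,r)$ and $(z',r')$, the drift lies between $0$ and $(z-z')\psi(r/r')$.*

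*Proof.* Let $q$ be the vector of source shares of the types in $h$. Then $C(h)=E_q[Zr]/E_qr-E_qZ$. This is linear in $q$ on the slice of the simplex where $E_qr$ is fixed. The vertices of that slice have at most two nonzero coordinates. Write $q$ as a convex combination of them. This gives the first two claims, and the last follows from (3). ∎

### C.2 Proof of the lower bounds in Theorem 1

Let $\mathsf B(x)$ have two strata $L$ and $U$ of source mass $3/4$ and $1/4$. On $L$ put $(Z,r)=(\frac14,\frac13)$, and on $U$ put $(Z,r)=(\frac14+x,3)$. Every subgroup has $0\le C\le x/2$, and $C(A)=x/2$.

**The term $n^{-1/2}$.** Under $\mathsf B(2\tau)$, both $H^X$ and $H^\pm$ hold and no subgroup may be named. Under $\mathsf B(2\tau+2\rho)$ we have $V=\tau+\rho$. The Kullback–Leibler divergence between the data laws is $O(n\rho^2)$. For $\rho=c/\sqrt n$ with $c$ small, their total variation distance is below $1/2\le1-2\alpha$. So $\rho^*\ge c/\sqrt n$. For $H^{Y|X}$, take $\pi=1$ and $Z=1/4$, and compare $Z_1=1/4+\tau$ with $Z_1=1/4+\tau+\rho$.

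**Part (a).** Let $u=\delta_Z/4$, $v=\delta_\pi/2$ and $\bar P=\mathsf B(2\tau+uv)$. Split each stratum equally between the types $(\bar Z+u,\bar\pi(1-v))$ and $(\bar Z-u,\bar\pi(1+v))$. This design lies in $\mathcal P$. Its stratum mean of $Z\pi$ is $\bar\pi(\bar Z-uv)$.

Draw $P_\xi$ as in Lemma C.1, and let $\hat h$ be the output of a valid naming procedure. Given the data, the rotations of unvisited cells remain independent and uniform. For $g\in\{Z,\pi,Z\pi\}$, consider $E_0[\hat h(g-\bar g)]$. The unvisited cells contribute a centered term of variance at most $\Gamma^2/N$. The visited cells contribute at most $2n\Gamma/N$ in absolute value.

So as $N\to\infty$, on the event that $\hat h\in\mathcal A_\epsilon$ under $P_\xi$,
$$C_{P_\xi}(\hat h)=C_{\bar P}(\hat h)-uv+o_p(1)\le\tau-uv/2+o_p(1).$$
The probability of a correct output therefore tends to zero. By validity and the total variation bound in Lemma C.1, the procedure names a subgroup with probability at most $\alpha$ under $\bar P$. There $V=\tau+uv/2$.

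**Part (b).** Use one stratum, split equally between $(Z,\pi)=(\frac14+u,1+v)$ and $(\frac14-u,1-v)$, with the same $u,v$. Put $Z_1=Z+\tau$, so that $H^{Y|X}$ holds. The visible decay is $\tau+uv$. Apply Lemma C.1.

**Part (c).** We hide two types on a level curve of the two-type drift. Let
$$\delta'=\min\{\max(\delta_Z,\delta_\pi),\ \delta/(16\tau)\}\in[\delta,1].$$
Set $(u,v)=(\delta/4,\delta'/4)$ if $\delta_Z\le\delta_\pi$, and $(u,v)=(\delta'/4,\delta/4)$ otherwise. Let $t\ge0$ solve $uv\,t(t+1)=\tau$, and put
$$x_1=u(t+1),\quad y_1=vt,\qquad x_2=ut,\quad y_2=v(t+1).$$
Then $x_1y_1=x_2y_2=\tau$. Also $ut\le\sqrt{\tau u/v}\le1/4$ and $vt\le\sqrt{\tau v/u}\le1/4$. So all four numbers lie in $[0,1/2]$.

Let $r_i=\psi^{-1}(y_i)=\big(\frac{1+y_i}{1-y_i}\big)^2\in[1,9]$ and $\bar r=(r_1+r_2)/2$. Stratum $L$ has the single type $(Z,r)=(\frac14,1)$. Stratum $U$ has source mass $1/(1+\sqrt{\bar r})$ and is split equally between the two types $(\frac14+x_i,r_i)$.

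We have $\pi\le9$ and $e_Z\le u/2\le\delta_Z$. The derivative of $\psi^{-1}$ on $[0,1/2]$ is at most $48$, so $e_\pi\le24v/\Gamma\le\delta_\pi$. Thus the design lies in $\mathcal P$.

Pairing $L$ with type $i$ gives drift in $[0,x_iy_i]=[0,\tau]$. Pairing the two types of $U$ gives drift in $[-4uv/3,0]$, since $\psi(r_2/r_1)=v/(1-y_1y_2)\le4v/3$. By Lemma C.2, $H^X$ holds.

On the other hand, (3) and the concavity of $\psi$ give
$$V=\frac{x_1+x_2}{2}\,\psi(\bar r)\ge uv\Big(t+\frac12\Big)^2=\tau+\frac{uv}{4}.$$
By Lemma C.1,
$$\rho^*\ge\frac{\delta\delta'}{64}\ge\frac1{1024}\min\{\delta_Z\delta_\pi,\ \delta^2/\tau\}.$$

**Part (d).** Let $s$ be the minimum in row (d). We may assume $\tau>0$, since otherwise $s=0$.

In the design of part (c), shrink $u$ and $v$ by a common factor, if necessary, until $uv\le3\tau/4$, and recompute $t$. All its bounds persist, and $H^\pm$ now holds. So
$$\rho^*\gtrsim\min\{\delta_Z\delta_\pi,\ \delta^2/\tau,\ \tau\}.$$
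This settles the case $s\le10\tau/\epsilon^2$.

Otherwise, give $U$ source mass $p=\tau/s<\epsilon^2/10$. Let $L$ have type $(Z,r)=(\frac14,1)$. Split $U$ equally between $(\frac14+u,1)$ and $(\frac14,1+v)$, where
$$v=\min(1,\delta_\pi/\sqrt p),\qquad 0\le u\le\tfrac12\min(1,\delta_Z/\sqrt p).$$
The design lies in $\mathcal P$. The largest available value of $puv$ is $\frac12\min\{p,\ \delta\sqrt p,\ \delta_Z\delta_\pi\}$. This is at least $s/2$, because $s^2\le\tau$, $s^3\le\delta^2\tau$ and $s\le\delta_Z\delta_\pi$. So we can choose $u$ with $puv=\epsilon^2s$.

In any $h\in\mathcal A_\epsilon$, the two types of $U$ have source shares $q_1,q_2\le p/(2\epsilon)$. Hence
$$|C(h)|=\frac{uv\,q_1q_2}{1+vq_2}\le\frac{uvp^2}{4\epsilon^2}=\frac\tau4,$$
and $H^\pm$ holds. But
$$V=\frac{uv\,p(1-p)}{4(1+pv/2)}\ge\frac{\epsilon^2s}{5}\ge\tau+\frac{\epsilon^2s}{10}.$$
Lemma C.1 completes the proof. ∎

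### C.3 Proof of the lower bound in Theorem 2

Constants may now depend on $\tau$, but not on $\eta$. The designs above have $A=[0,1]$, so they give $\rho^*\gtrsim n^{-1/2}+\delta^2$ for every $\eta$. Put
$$\beta=\max\{\eta,\ \delta/\max(\delta_Z,\delta_\pi)\}.$$
The required bound is $\rho^*\gtrsim\delta^2/\beta$. So we may assume $\beta\le\beta_0$ for a small constant $\beta_0$.

*Base design.* Let $A$ have source mass $m=(1+\eta)\epsilon\le1/2$ and carry a copy of $\mathsf B(x)$, with $x\in[\tau,3\tau]$. Outside $A$, put $(Z,r)=(\frac14+\frac x2,\frac12)$. For this design write
$$M(h)=E_0[h\cdot(1,Z,r,Zr)],\qquad F(M)=M_4/M_3-M_2/M_1,$$
so that the drift of $h$ is $F(M(h))$.

Take $h$ with $E_0h\ge\epsilon$, and put $f=E_0[h1_{A^c}]$. Any pair containing the outside type has drift at most $x/4$. Lemma C.2 and the prevalence constraint give, respectively,
$$F(M(h))\le\frac x2-\frac{xf}4,\qquad E_0|h-1_A|\le\eta\epsilon+2f. \tag{6}$$

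*Perturbation.* On a subset of $U$ of source mass $p=c\delta^2/\beta^2\le c$, add $(a,b)$ to $(Z,r)$. Take $(a,b)=(-K\beta,\frac14)$ if $\delta_Z\le\delta_\pi$, and $(a,b)=(\frac14,-K\beta)$ otherwise. The constant $K=K(\epsilon)$ is fixed below. Then $c$ and $\beta_0$ are taken small, with $K\beta_0\le1/4$ and $K\sqrt c\le1$.

The accuracy bounds hold because $\sqrt p\,K\beta\le\delta$ and $\sqrt p\le\max(\delta_Z,\delta_\pi)$. The mean of $r$ on $A$ is at least $1/2$. So $\pi\le7$ and $P_1(A)\ge m$, and the perturbed design lies in $\mathcal P$.

Its drift is $C(h)=F(M(h)+oD)$. Here $o\in[0,p]$ is the source mass that $h$ takes from the perturbed set, and
$$D=\big(0,\ a,\ b,\ 3a+b(\tfrac14+x)+ab\big).$$

*The null holds.* For small $c$, all denominators are at least $\epsilon/6$. So $F$ has bounded first and second derivatives on the relevant convex set. Put $\Phi(M)=F(M+pD)-F(M)$. By (6), there is $K_1=K_1(\epsilon)$ with
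$$|C(h)-F(M(h))|\le K_1p,\qquad|\Phi(M(h))-\Phi(M(1_A))|\le K_1p(\eta+f). \tag{7}$$

A direct calculation gives
$$\nabla F(M(1_A))\cdot D=\frac{2a+ab+bx/4}{m}.$$
In both cases, this is bounded below by a positive constant when $\beta_0$ is small. By continuity, there is a constant $f_0>0$ such that, for $c$ and $\beta_0$ small, $F(M(h)+oD)$ increases in $o\in[0,p]$ whenever $f\le f_0$. For these $h$, (6) and (7) give
$$C(h)\le F(M(h))+\Phi(M(h))\le C(A)-\frac{xf}4+K_1p(\eta+f)\le C(A)+K_1p\eta,$$
provided $K_1c\le\tau/4$. If $f>f_0$, they give $C(h)\le C(A)-xf_0/4+2K_1p\le C(A)$ for small $c$.

The drift $C(A)$ is continuous in $x$ and lies within $K_1p$ of $x/2$. So we can choose $x\in[\tau,3\tau]$ with $C(A)=\tau-K_1p\eta$. Then $H^X$ holds.

*The visible decay exceeds $\tau$.* By (1), for small $c$,
$$V-C(A)=\frac{|ab|\,p\,(1-4p/m)}{m+pb}\ge|ab|\,p=\frac{K\beta p}{4}.$$
Take $K=4(K_1+1)$. Since $\eta\le\beta$, we get $V-\tau\ge\beta p=c\delta^2/\beta$. Lemma C.1 completes the proof. ∎
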